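\documentclass[a4paper,10pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\dd}{\partial}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\par\nopagebreak\smallskip}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Observability of Wave Equations with a Transmission Condition:\\ a Multiplier Proof of a Corrected Sufficient Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider waves in a strictly convex planar domain containing a faster, strictly convex inclusion, both of class $C^3$. The main theorem of Gagnon's paper arXiv:1711.00448 asserts observability from an arc $\Gamma(x_0)$ of the boundary when an iterative construction leaves a ``uniformly escaping'' region. We prove it by multipliers, without microlocal analysis, whenever the construction stops in one of the two ways described in that paper. These are presented there as the only possibilities. We show that they are not, and that without this proviso the theorem is false.
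\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Statement of the problem}

We study the boundary observability of waves crossing an interface, in the setting of Gagnon \cite{G}. Let $\Omega$ and $\Omega_2$ be bounded, open, strictly convex subsets of $\RR^2$ of class $C^3$, with $\overline\Omega_2\subset\Omega$. Their outward unit normals are $n$ and $n_2$, and $\Omega_1=\Omega\setminus\overline\Omega_2$. The speed $c$ equals a constant $c_i$ in $\Omega_i$, where $0<c_1<c_2$. Writing $u^i=u|_{\Omega_i}$, the system is
\begin{equation}\label{wave}
\begin{cases}
(\dd_t^2-c_i^2\Delta)u^i=0 & \text{in }(0,T)\times\Omega_i,\quad i=1,2,\\
u^1=u^2,\quad c_1^2\dd_{n_2}u^1=c_2^2\dd_{n_2}u^2 & \text{on }(0,T)\times\dd\Omega_2,\\
u^1=0 & \text{on }(0,T)\times\dd\Omega,
\end{cases}
\end{equation}
with initial data $(u_0,u_1)\in H^1_0(\Omega)\times L^2(\Omega)$. Given $x_0\in\RR^2\setminus\overline\Omega$, we observe on
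\[
\Gamma=\Gamma(x_0)=\{x\in\dd\Omega \mid \ip{x-x_0}{n(x)}>0\}.
\]

\begin{defn}
System \eqref{wave} is \emph{observable} if there are $T,C>0$ such that all its solutions satisfy
\[
\int_\Omega \big(|u_1|^2+c^2|\nabla u_0|^2\big)\le C\int_0^T\!\!\int_\Gamma|\dd_nu|^2 .
\]
\end{defn}

By duality, this amounts to exact controllability by a Dirichlet control acting on $\Gamma$.

\subsection{The problematic}

Rays split at the interface, and two incoming rays may interfere so that only one leaves. The argument of \cite{G} therefore propagates microlocal defect measures in each regime of incidence, and then follows trees of rays through the domain.

The classical multiplier $x-x_0$ needs no rays, but since $x_0\notin\overline\Omega_2$ it gives a term of the wrong sign on part of the interface. We replace the point $x_0$ by a convex set $C$, and use $x-P_Cx$, where $P_C$ is the nearest point projection. If $C$ is stable under the projection onto $\overline\Omega_2$, the sign is right on the whole interface. Arguing by contradiction, we choose $C$ after seeing where an unobserved wave meets $\dd\Omega$, so no iteration is needed. Only waves bouncing along common normals of the two boundaries require more, and a one-dimensional energy estimate deals with them.

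\subsection{Notations}

Let $e_\theta=(\cos\theta,\sin\theta)$ and $t_\theta=e_{\theta+\pi/2}$. Let $y(\theta)\in\dd\Omega$ and $z(\theta)\in\dd\Omega_2$ be the points with outward normal $e_\theta$. Then
\begin{equation}\label{cone}
\dd\Omega\setminus\Gamma=y([a_*,b_*])\quad\text{with}\quad b_*-a_*<\pi .
\end{equation}
By strict convexity,
\begin{equation}\label{height}
\omega\mapsto\ip{z(\omega)}{t_\theta}\ \text{ strictly decreases on }[\theta-\tfrac{3\pi}2,\theta-\tfrac\pi2]\text{ and strictly increases on }[\theta-\tfrac\pi2,\theta+\tfrac\pi2].
\end{equation}
Let $N_\theta$ be the line normal to $\dd\Omega$ at $y(\theta)$. A point $x$ is \emph{behind} $N_\theta$ if $\ip{x-y(\theta)}{t_\theta}<0$, and \emph{ahead} of $N_\theta$ if this number is positive.

Let $P$ be the projection onto $\overline\Omega_2$ and $p(\theta)=Py(\theta)$. We have $p(\theta)=z(\phi(\theta))$, where $\phi$ is continuous and increasing and $|\phi(\theta)-\theta|<\pi/2$. Set
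\[
m(\theta)=\ip{n_2(p(\theta))}{t_\theta}=\sin(\phi(\theta)-\theta).
\]
This is the quantity $\mathcal M(x,n_2(x))$ of \cite{G} at $x=p(\theta)$. It is also the arclength derivative of $\operatorname{dist}(\cdot,\Omega_2)$ along $\dd\Omega$. It is positive exactly when $p(\theta)$ is behind $N_\theta$.

A point $x\in\dd\Omega_2$ is \emph{visible} from $y(\theta)$ if the segment $[y(\theta),x]$ meets $\overline\Omega_2$ only at $x$, that is, if $\ip{y(\theta)-x}{n_2(x)}\ge0$. A point $x$ of a subset of $\overline\Omega_2$ is \emph{foremost} in it, seen from $y(\theta)$, if it minimises the angle between $x-y(\theta)$ and $t_\theta$.

\subsection{Strategy of the proof and statement of the main results}

If \eqref{wave} is not observable, some high frequency waves leave a nonzero measure on $\dd\Omega\setminus\Gamma$. We show that the smallest arc carrying this measure cannot be of the following kind.

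\begin{defn}\label{esc}
An interval $[a,b]\subset[a_*,b_*]$ is \emph{escaping} if one of the following holds:
\begin{itemize}
\item[(i)] $p(a)$ and $p(b)$ are behind $N_b$;
\item[(ii)] $p(a)$ and $p(b)$ are ahead of $N_a$;
\item[(iii)] $m=0$ on $[a,b]$.
\end{itemize}
\end{defn}

\begin{thm}\label{crit}
If every closed subinterval of $[a_*,b_*]$ is escaping, then \eqref{wave} is observable for all $c_2>c_1$.
\end{thm}

The hypothesis of \cite{G} involves arcs $\Gamma_1\subset\dd\Omega$ and $\Gamma_2\subset\dd\Omega_2$, built in \cite[Section 1.4, Figures 6--10]{G}. We recall the construction in terms of their complements: the arc $y([a,b])$, and a closed arc $V\subset\dd\Omega_2$ running counterclockwise from $z^-$ to $z^+$. Initially $[a,b]=[a_*,b_*]$. We give the rules for $b$ and $z^+$; those for $a$ and $z^-$ are their mirror images.
\begin{itemize}
\item[(C1)] Decrease $b$ as long as all of $\overline\Omega_2$ is behind $N_b$.
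\item[(C2)] Let $z^+$ be the foremost point of $\overline\Omega_2$ seen from $y(b)$.
\item[(C3)] If $[y(b),z^-]$ meets $\dd\Omega_2$ at a point other than $z^-$, move $z^+$ back along $V$ to that point or to $p(b)$, whichever comes first.
\item[(C4)] If $z^+$ is behind $N_b$, decrease $b$ to the first value in $[a,b]$, if there is one, for which the inward normal ray from $y(b)$ first meets $\dd\Omega_2$ at $z^+$.
\end{itemize}
Rules (C3) and (C4) are repeated until $V$ no longer changes. The region $\Omega_1^f$ between the two remaining arcs is a \emph{uniformly escaping geometry} if $m(\theta)$ is nondecreasing as $p(\theta)$ runs along $V$. According to \cite[Section 3, Step 5]{G}, the final arcs always satisfy one of two conditions:
\begin{itemize}
\item[(S1)] $z^-$ is visible from $y(b)$, or $z^+$ is visible from $y(a)$, so that (C3) finds no intersection there;
\item[(S2)] the inward normal rays from $y(a)$ and $y(b)$ hit $\dd\Omega_2$ orthogonally, that is, $m(a)=m(b)=0$.
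\end{itemize}

\begin{thm}\label{main}
Suppose that the construction stops with \textup{(S1)} or \textup{(S2)}, and that $\Omega_1^f$ is a uniformly escaping geometry. Then \eqref{wave} is observable for all $c_2>c_1$.
\end{thm}

This is \cite[Theorem 1.4]{G} for every final configuration described there, and it does not need the assumption of \cite{G} on the order of contact of the boundaries with their tangents. It falls short of the printed statement in one respect: the alternative (S1)--(S2), treated as automatic in \cite{G}, is a hypothesis here. The construction can in fact also stop because $y(b)$, $z^+$ and $z^-$ are aligned, and the printed statement is false.

\begin{thm}\label{counter}
Let $c_1=1$ and $c_2=\sqrt3$. There are smooth domains $\Omega$, $\Omega_2$ with positive curvature and a point $x_0\notin\overline\Omega$ such that the construction stops after finitely many steps, $\Omega_1^f$ is a uniformly escaping geometry, and \eqref{wave} is not observable.
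\end{thm}

In this example $m$ is increasing along the whole arc $V$ given by (C2). The uniformly escaping condition thus holds regardless of the details of (C3) and (C4).

\subsection{State of the art}

Lions \cite[Chapter VI]{Lions} treated \eqref{wave} with the multiplier $x-x_0$ when $\Omega_2$ is star-shaped with respect to $x_0$. The sign of the interface term, on which we rely, goes back to that work. Ervedoza, Imba, Mercado and Osses \cite{EIMO} recently extended this method to rough coefficients. In our geometry both results observe the whole of $\dd\Omega$. Carleman estimates were obtained by Baudouin, Mercado and Osses \cite{BMO}.

The microlocal approach comes from Bardos, Lebeau and Rauch \cite{BLR} and, for interfaces, from Miller \cite{Miller}. It is the approach of \cite{G} and of the later work \cite{BCDG} on viscoelastic waves, and we know of no other treatment of uniformly escaping geometries. The function $m$ and the use of normal lines together with \eqref{cone} are taken from \cite{G}. All our statements about \cite{G} concern its arXiv text; we have not compared it with the journal version.

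The other tools are classical. General monotone multipliers appear for instance in \cite{CL}. Corollary \ref{hull} is modelled on the convex hull property of stationary varifolds \cite{Simon}. Lemma \ref{cross} combines the sidewise energy estimate for one-dimensional waves (see \cite{Zuazua}) with Friedrichs' commutator lemma. The counterexample uses Gaussian beams \cite{Ralston}, which Maci\`a and Zuazua \cite{MZ} applied to the lack of observability. It also uses the matching of mirrors to wave fronts in laser cavities \cite{KL}, and the Brewster angle (see \cite{Galkowski} for its role in transmission problems).

\subsection{Structure of the paper}

Section \ref{SecMeas} introduces three measures and studies their support. Section \ref{SecProof} proves Theorems \ref{crit} and \ref{main}. The counterexample, which these proofs do not use, is in Section \ref{SecCounter}.

\section{The defect measures and their support}\label{SecMeas}

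\subsection{Definition of the measures}

Let $A=-\operatorname{div}(c^2\nabla\,\cdot)$ with the Dirichlet condition. We use three standard facts.
\begin{enumerate}
\item $D(A)$ consists of the $u\in H^1_0(\Omega)$ with $u^i\in H^2(\Omega_i)$ that satisfy the transmission conditions \cite[Chapter 4]{McLean}.
\item If $\dd_t^2u+Au=f$, then $\|\dd_nu\|_{L^2((0,T)\times\dd\Omega)}\le C_T(\|u_0\|_{H^1}+\|u_1\|_{L^2}+\|f\|_{L^1L^2})$. This is the hidden regularity of \cite[Chapter I]{Lions}, applied after a cutoff near $\dd\Omega$. In particular the observation is admissible.
\item For a skew-adjoint generator with compact resolvent and an admissible observation operator $\mathcal C$, observability in some time is equivalent to the following property \cite[Theorem 1.3]{RTTT}: there are $\varepsilon,\delta>0$ such that $\|\mathcal Cw\|\ge\delta\|w\|$ for every $\lambda\in\RR$ and every sum $w$ of eigenvectors whose eigenvalues are within $\varepsilon$ of $i\lambda$.
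\end{enumerate}

Assume throughout this section that \eqref{wave} is not observable. Apply the third fact with $\varepsilon=\delta=1/k$ and take a real or an imaginary part. This gives $\lambda_k>0$ and real functions $u_k$, in the spectral subspace of $\sqrt A$ for $[\lambda_k-1/k,\lambda_k+1/k]$, such that
\[
\lambda_k\|u_k\|_{L^2}=1,\qquad f_k:=(A-\lambda_k^2)u_k\to0\ \text{ in }L^2(\Omega),\qquad \dd_nu_k\to0\ \text{ in }L^2(\Gamma).
\]
Necessarily $\lambda_k\to\infty$. Otherwise we obtain an eigenfunction with zero Cauchy data on $\Gamma$. Extending it by zero across $\Gamma$ and using analyticity, we see that it vanishes in $\Omega_1$, and then in the same way in $\Omega_2$.

We drop the index $k$. The gradients $\nabla u$ are bounded in $L^2$. Along a subsequence, $2c^2\nabla u\otimes\nabla u\,dx$ therefore converges weakly to a measure $S$ on $\overline\Omega$ with values in the nonnegative symmetric matrices. Testing $(A-\lambda^2)u=f$ against $\psi u$, with $\psi\in C^1(\overline\Omega)$, gives
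\begin{equation}\label{equi}
(\lambda^2u^2-c^2|\nabla u|^2)\,dx\rightharpoonup0,\qquad\text{hence}\qquad 2\lambda^2u^2\,dx\rightharpoonup\operatorname{tr}S .
\end{equation}

\begin{prop}\label{balance}
There are finite nonnegative measures $\alpha\ne0$ on $\dd\Omega\setminus\Gamma$ and $\beta$ on $\dd\Omega_2$ such that, for every $C^1$ vector field $q$,
\begin{equation}\label{id}
\int Dq:dS+\int\ip q{n_2}\,d\beta=\int\ip qn\,d\alpha .
\end{equation}
\end{prop}

\begin{proof}
The tensor $\mathcal T=2c^2\nabla u\otimes\nabla u+(\lambda^2u^2-c^2|\nabla u|^2)I$ satisfies $\operatorname{div}\mathcal T=-2f\nabla u$ in each $\Omega_i$, and $\mathcal Tn=c_1^2(\dd_nu)^2n$ on $\dd\Omega$. On $\dd\Omega_2$, the functions $u$, $F=c^2\dd_{n_2}u$ and the tangential derivative $u_s$ are the same from both sides. Hence
\[
(\mathcal T^1-\mathcal T^2)n_2=Bn_2,\qquad B=(c_1^{-2}-c_2^{-2})F^2+(c_2^2-c_1^2)u_s^2\ge0 ,
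\]
and the divergence theorem gives
\[
\int_\Omega Dq:\mathcal T+\int_{\dd\Omega_2}B\ip q{n_2}=\int_{\dd\Omega}c_1^2(\dd_nu)^2\ip qn+2\int_\Omega f\ip q{\nabla u}.
\]
Taking $q$ equal to the normal on one curve and to zero on the other, we see that $c_1^2(\dd_nu)^2$ and $B$ are bounded in $L^1$. Let $\alpha$ and $\beta$ be their weak limits along a subsequence. Then $\alpha(\Gamma)=0$, and \eqref{id} follows from \eqref{equi}. For $q=x-o$ with $o\in\Omega_2$, the left side of \eqref{id} is at least $\int d\operatorname{tr}S=2$, so $\alpha\neq0$.
\end{proof}

\subsection{A multiplier attached to a half-plane}

\begin{lem}\label{half}
Let $H$ be a closed half-plane with outward normal $e$. Suppose that $P(\supp\alpha)\subset H$ and that $\ip en<0$ on $\supp\alpha\setminus H$. Then $\alpha$ and $\beta$ are supported in $H$.
\end{lem}

\begin{proof}
The set
\[
C=\{x\in H\mid Px\in H\}
\]
is closed and nonempty, and $P(C)\subset C$. To see that it is convex, take $H=\{x_2\le0\}$. If $\dd H$ misses $\Omega_2$, then $C$ is $H$ or a half-line. Otherwise $\dd H$ cuts a chord from $\overline\Omega_2$. This chord and the outward normal half-lines at its two ends form the graph of a continuous function $h$, zero on the chord and affine on each side of it. We have $P^{-1}(H)=\{x_2\le h(x_1)\}$, so $C$ is the subgraph of the concave function $\min(h,0)$.

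The field $q(x)=x-P_Cx$ is the gradient of the convex $C^1$ function $\frac12\operatorname{dist}(x,C)^2$. Its mollifications thus have nonnegative Jacobian matrices, and \eqref{id} gives in the limit
\begin{equation}\label{ineq}
\int\ip q{n_2}\,d\beta\le\int\ip qn\,d\alpha .
\end{equation}

Let $x\in\dd\Omega_2$ and $x'=P_Cx$. Then $Px'\in C$ and $|x-Px'|=|Px-Px'|\le|x-x'|$, so $x'=Px'\in\overline\Omega_2$. By strict convexity $\ip{q(x)}{n_2(x)}\ge0$, with strict inequality if $x\notin H$.

Let $x\in\supp\alpha$. If $x\in H$, then $x\in C$ and $q(x)=0$. Otherwise let $x'=x-\ell e$, with $\ell>0$, be its projection onto $H$. Projections onto convex sets are monotone, so $\ip{Px'}e\le\ip{Px}e$. Hence $Px'\in H$, that is, $x'\in C$. It follows that $q(x)=\ell e$ and $\ip{q(x)}{n(x)}<0$.

Both sides of \eqref{ineq} must therefore vanish, and neither measure has mass outside $H$.
\end{proof}

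\begin{cor}\label{hull}
The measures $\alpha$, $\beta$ and $S$ are supported in the convex hull $K$ of $\supp\alpha\cup P(\supp\alpha)$.
\end{cor}

\begin{proof}
For $\beta$, apply Lemma \ref{half} to the half-planes containing $K$. For $S$, take any disc $\{|x-o|\le R\}$ containing $K$ and use \eqref{id} with $q=(|x-o|^2-R^2)_+^2(x-o)$. This field vanishes on the disc, and $Dq$ is positive definite outside it.
\end{proof}

\subsection{Normal incidence at the interface}

Let $\delta_2(s)$ be a counterclockwise arclength parametrisation of $\dd\Omega_2$, with unit tangent $\tau(s)$ and curvature $\kappa(s)$. Put $J=1+r\kappa(s)$, a $C^1$ function. Fix $\rho>0$ so small that $x=\delta_2(s)+rn_2(s)$ defines coordinates for $r\ge-2\rho$, with $J\ge1/2$. The next lemma says that a wave at normal incidence cannot be totally reflected.

\begin{lem}\label{cross}
Let $W=\{|s|<\eta,\ -2\rho<r<r_1\}\subset\Omega$, with $\eta$ small and $r_1>0$. If $S\tau=0$ in $W$ and $S=0$ in $W\cap\{r<-\rho\}$, then $S=0$ in $W$.
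\end{lem}

\begin{proof}
By hypothesis $u_s\to0$ in $L^2_{\rm loc}(W)$. Let $w=\psi(s)u$ with $\psi\in C_c^\infty(-\eta,\eta)$. Limits below are in $L^2(\RR_s\times I)$, for any compact interval $I\subset(-2\rho,r_1)$. We have $w_s\to0$, and $w_r$ is bounded. Since $\Delta=\dd_r^2+\kappa J^{-1}\dd_r+J^{-1}\dd_sJ^{-1}\dd_s$,
\[
Lw:=\dd_r(c^2w_r)+c^2\kappa J^{-1}w_r+c^2\dd_s(J^{-2}w_s)+\lambda^2w\to0 .
\]
Take a real Schwartz function $\chi$ of integral $1$ whose Fourier transform is supported in $\{|\xi|\le1/(4c_2)\}$. Let $M$ be convolution in $s$ with $\lambda\chi(\lambda s)$, and let $v=Mw$. If $g$ is Lipschitz, the commutator $[g,M]$ has kernel $(g(s)-g(s'))\lambda\chi(\lambda(s-s'))$. Schur's test gives $\|[g,M]\|=O(1/\lambda)$ and $\|\dd_s[g,M]\|=O(1)$. Therefore
\[
Lv=MLw+c^2[\kappa J^{-1},M]w_r+c^2\dd_s[J^{-2},M]w_s\to0,\qquad \lambda\|w-v\|\le C\|w_s\|\to0 .
\]
By the choice of $\chi$, the sidewise energy is coercive:
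\[
E(r):=\int\big(c^2v_r^2+\lambda^2v^2-c^2J^{-2}v_s^2\big)\,ds\ \ge\ \int\big(c^2v_r^2+\tfrac34\lambda^2v^2\big)\,ds .
\]
For $r\ne0$,
\[
E'(r)=\int\big(2v_rLv-2c^2\kappa J^{-1}v_r^2-c^2\dd_r(J^{-2})v_s^2\big)\,ds\le CE(r)+\int|Lv|^2ds .
\]
Also $E(0^+)\le CE(0^-)$, because $v$ and $c^2v_r$ do not jump at $r=0$. Finally $E\to0$ in $L^1_{\rm loc}(-2\rho,-\rho)$, by the hypothesis and \eqref{equi}. Gronwall's lemma now gives $E\to0$ locally uniformly on $(-2\rho,r_1)$. Hence $\lambda w\to0$, and \eqref{equi} shows that $S=0$ in $W$.
\end{proof}

\section{Proof of the observability}\label{SecProof}

\begin{proof}[Proof of Theorem \ref{crit}]
Suppose that \eqref{wave} is not observable. Let $[a,b]\subset[a_*,b_*]$ be the smallest interval with $\supp\alpha\subset y([a,b])$. It is escaping, and $y(a),y(b)\in\supp\alpha$.

\step{Step 1: Cases (i) and (ii)}
By symmetry assume (i). By \eqref{cone} we have $\phi([a,b])\subset(b-\frac{3\pi}2,b+\frac\pi2)$, so \eqref{height} shows that all of $p([a,b])$ is behind $N_b$. For $\omega\in(b,a+\pi)$ close to $b$, some half-plane $H$ with outward normal $t_\omega$ therefore contains $p([a,b])$ but not $y(b)$. Moreover $\ip{t_\omega}{e_\theta}=\sin(\theta-\omega)<0$ for $\theta\in[a,b]$. Lemma \ref{half} gives $\supp\alpha\subset H$, a contradiction.

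\step{Step 2: Case (iii), localisation}
Here $y(\theta)=z(\theta)+\ell e_\theta$ on $[a,b]$, for a constant $\ell>0$. If $a<b$, the vector $z(b)-z(a)$ is a positive combination of $t_a$ and $t_b$, so its inner product with one of them is positive. By symmetry we may assume that it is $t_b$. By \eqref{height}, $z(\theta)$ is then behind $N_b$ for $a\le\theta<b$, and hence so is $y(\theta)$. Thus, whether or not $a<b$, the set $K$ of Corollary \ref{hull} has no point ahead of $N_b$, and $K\cap N_b=[z(b),y(b)]$.

Put the origin of $s$ at $z(b)$, and let $Q=\{|s|\le2\eta,\ -2\rho\le r\le2\ell\}$. For small $\eta$, compactness gives
\[
K\cap Q\subset\{s\le0,\ -\rho<r<2\ell\}.
\]
A $C^1$ field on $Q$ that vanishes for $s\le-\eta$ is therefore $C^1$ near $K$ when extended by zero, and may be used in \eqref{id}. On $Q\cap\supp\alpha$ we have $r=\ell$ and $n=n_2(s)$.

\step{Step 3: Case (iii), conclusion}
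Take first $q=(s+\eta)_+^2J\tau$. Both boundary terms in \eqref{id} vanish. Since $\tau'=-\kappa n_2$, the symmetric part of $Dq$ is
\[
J^{-1}\dd_s\big((s+\eta)_+^2J\big)\,\tau\otimes\tau ,
\]
and the coefficient is positive on $Q\cap\{s>-\eta\}$ if $\eta$ is small. As $S\ge0$, we get $S\tau=0$ there. Lemma \ref{cross} then gives $S=0$ in $\{|s|<\eta,\ -2\rho<r<\ell/2\}$.

Take next $q=\psi(s)\chi(r)n_2(s)$. Here $0\le\psi\in C_c^\infty(-\eta,\eta)$ with $\psi(0)>0$, and $\chi$ is smooth, zero for $r\le\ell/4$ and one for $r\ge\ell/3$. Then $Dq:S=\psi\chi'\ip{Sn_2}{n_2}=0$, and \eqref{id} reduces to $\int_Q\psi\,d\alpha=0$. This contradicts $y(b)\in\supp\alpha$.
\end{proof}

To deduce Theorem \ref{main}, it remains to translate its hypothesis. This involves plane geometry only.

\begin{lem}\label{constr}
From \textup{(C2)} on, we have $p([a,b])\subset V\subset z([a_*-\frac\pi2,b_*+\frac\pi2])$. Seen from $y(b)$, the point $z^+$ is visible and foremost in $V$. Whenever a decrease of $b$, in \textup{(C1)} or \textup{(C4)}, removes a value $\theta$ from the current interval $[a,b]$, all of $p([a,b])$ is behind $N_\theta$. The mirror statements hold at the other end.
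\end{lem}

\begin{proof}
For (C1) the last assertion is the rule itself. Write $z^+=z(\gamma)$. The point chosen in (C2) is not behind $N_b$, so $\phi(b)<\gamma\le b+\pi/2$, and the first two assertions hold at that stage.

Seen from $y(b)$, a point going counterclockwise around $\dd\Omega_2$ recedes along the hidden arc and advances along the visible one. Rule (C3) moves $z^+$ back along the visible arc, neither past $p(b)$ nor past the line of sight of $z^-$. It therefore preserves both assertions.

Consider a move (C4) from $b$ to $b'$. The polar angle $\omega(\theta)\in(\theta-\frac\pi2,\theta+\frac\pi2)$ of $y(\theta)-z^+$ increases with $\theta$, and $z^+$ is visible from $y(\theta)$ exactly when $\cos(\omega(\theta)-\gamma)\ge0$. This holds at $b$ and at $b'$. Moreover $\omega(b)<\gamma+\pi$, and $\omega(b')=b'>\gamma-3\pi/2$ by \eqref{cone}. Hence $|\omega-\gamma|\le\pi/2$ on $[b',b]$, and $z^+$ stays visible. As $\theta$ decreases, the line of sight pivots about $z^+$, and the arc $\{x\in\dd\Omega_2\mid\ip{x-z^+}{t_{\omega(\theta)}}>0\}$ in front of it shrinks. So $z^+$ stays foremost in $V$. For $\theta\in(b',b]$ it is behind $N_\theta$, by the choice of $b'$. Hence so is all of $V\supset p([a,b])$.
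\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $[a,b]$ be the final interval. We check that every $[a',b']\subset[a_*,b_*]$ is escaping. If $[a',b']\not\subset[a,b]$, apply Lemma \ref{constr} to the first move that removes one of its ends. This gives (i) or (ii).

Let $[a',b']\subset[a,b]$. Since $p([a,b])\subset V$, the function $m$ is nondecreasing on $[a,b]$. Under (S2) it vanishes there, and (iii) holds.

Under (S1), say $z^-$ is visible from $y(b)$. As $z^+$ is visible and foremost, all of $V$ is visible from $y(b)$. The normal at a visible point makes an acute angle with $y(b)-p(b)$, so $\phi(b)-\phi(a)<\pi/2$. If $m(b')>0$, then $p(b')$ is behind $N_{b'}$ and
\[
b'-\tfrac\pi2<\phi(a')\le\phi(b')<b'+\tfrac\pi2 ,
\]
so (i) follows from \eqref{height}. Likewise $m(a')<0$ gives (ii). In the remaining case $m(a')\ge0\ge m(b')$, and monotonicity gives (iii). Theorem \ref{crit} now applies.
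\end{proof}

\begin{remark}
If $\Omega_2$ is a disc, the alternative (S1)--(S2) is not needed. Let $[a',b']\subset[a,b]$ fail (iii). By monotonicity and symmetry we may assume that $m(b')>0$ and $m(b')\ge|m(a')|$. With $\epsilon=\phi(b')-b'$, we get $-\pi-\epsilon<\phi(a')-b'\le\epsilon$ from \eqref{cone}. Hence $\sin(\phi(a')-b')\le\sin\epsilon$, which for a disc gives (i).
\end{remark}

\section{A uniformly escaping geometry need not be observable}\label{SecCounter}

We prove Theorem \ref{counter} by trapping a standing wave on the five segments of Figure \ref{fig}. For $c_1=1$ and $c_2=\sqrt3$, the angles of incidence $30^\circ$ in $\Omega_1$ and $60^\circ$ in $\Omega_2$ satisfy Snell's law and
\begin{equation}\label{brewster}
c_1\cos30^\circ=c_2\cos60^\circ .
\end{equation}
They are the Brewster angles, at which a wave crosses the interface without reflection.

\begin{figure}[ht]
\centering
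\begin{tikzpicture}[scale=.55]
\coordinate (A) at (-5.196,3);
\coordinate (B) at (-1.732,-1);
\coordinate (C) at (0,0);
\draw[fill=gray!12] (A) .. controls +(-60:2) and +(180:1) .. (B)
 .. controls +(0:1) and +(-90:.6) .. (C)
 .. controls +(90:2) and +(0:2) .. (-4,4.2)
 .. controls +(180:1.2) and +(120:.8) .. (A);
\draw[thick] (A)--(C)--(B);
\draw[thick] (A)-- ++(180:3) coordinate (A1);
\draw[thick] (B)-- ++(-120:2.5) coordinate (B1);
\draw[thick] (C)-- ++(-16.8:3.5) coordinate (C1);
\draw[line width=2pt] (A1) +(90:.6) -- +(-90:.6);
\draw[line width=2pt] (B1) +(-30:.6) -- +(150:.6);
\draw[line width=2pt] (C1) +(73.2:.6) -- +(253.2:.6);
\node[below left] at (A) {$z_1$};
\node[below right] at (B) {$z_2$};
\node[above right] at (C) {$z_3$};
\node at (-2.6,2.7) {$\Omega_2$};
\end{tikzpicture}
\caption{The trapped rays (schematic). The thick strokes are pieces of $\dd\Omega\setminus\Gamma$.}\label{fig}
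\end{figure}

\step{Step 1: The rays and the inclusion}
Let $\varrho>0$ be small, and consider the following data.
\[
\begin{array}{c|cccccc}
j& z_j&\omega_j&\iota_j'&\iota_j&\theta_j=\omega_j-\iota_j&\varrho_j\\ \hline
1&(-3\sqrt3,3)&-150^\circ&60^\circ&30^\circ&-180^\circ&\varrho\\
2&(-\sqrt3,-1)&-90^\circ&60^\circ&30^\circ&-120^\circ&2\varrho\\
3&(0,0)&0^\circ&30^\circ&\arcsin\frac1{2\sqrt3}&\approx-16.8^\circ&4\varrho
\end{array}
\]
Choose $\Omega_2$ smooth, with positive curvature, and bounded in part by three circular arcs:
\[
z(\theta)=z_j+\varrho_j(e_\theta-e_{\omega_j})\qquad\text{for }\theta\in[\theta_j-2^\circ,\omega_j+2^\circ].
\]
The arcs can be joined in this way when $\varrho$ is small. Indeed the outward normals to the sides of the triangle $z_1z_2z_3$ have angles $\approx-139^\circ$, $-60^\circ$ and $60^\circ$, which lie in the three gaps between these intervals.

The normal at $z_j$ is $e_{\omega_j}$. Call \emph{arm $j$} the half-line $z_j+\RR_+e_{\theta_j}$. A ray coming in along arm 1 is refracted into the chord $z_1z_3$. At $z_3$ it splits into arm 3 and the chord $z_3z_2$, and the latter is refracted into arm 2. The angles of incidence at $z_j$ are $\iota_j$ outside and $\iota_j'$ inside.

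\step{Step 2: Gaussian beams}
On a segment of direction $e$, let $X$ and $Y$ be longitudinal and transverse Cartesian coordinates. A \emph{beam} is a function $\mathsf a e^{i\lambda\Phi}$, with $\mathsf a$ and $\Phi$ smooth, $\mathsf a$ supported close to $Y=0$, and
\[
\Phi=\Phi_0+\frac1c\Big(X+\frac{Y^2}{2\zeta}\Big)+O(Y^3),\qquad \mathsf a=\mathsf a_0\zeta^{-1/2}+O(Y),\qquad \zeta=\zeta_0+X .
\]
Here $\Phi_0\in\RR$ and $\im\zeta_0<0$, so that $\im\Phi\gtrsim Y^2$. One has $c^2\nabla\Phi\cdot\nabla\Phi=1+O(Y^3)$ and $2\nabla\Phi\cdot\nabla\mathsf a+\mathsf a\Delta\Phi=O(Y)$. Consequently
\begin{equation}\label{beam}
\|(c^2\Delta+\lambda^2)(\mathsf ae^{i\lambda\Phi})\|_{L^2}=O(\lambda^{1/4}),\qquad \|\re(\mathsf ae^{i\lambda\Phi})\|_{L^2}\asymp\lambda^{-1/4}\quad\text{if }\mathsf a_0\ne0 .
\end{equation}
The remainders are arbitrary. By adding terms of the form $\chi(X)h(Y)$, we may thus prescribe the traces of $\Phi$ and $\mathsf a$ on a transversal curve at either end of the segment, provided that their Taylor expansions at $Y=0$ are kept to order two and zero respectively. If $\mathsf a_0=0$, the beam may also be cut off in $X$.

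At $z_j$, in terms of arclength, the trace of the phase on $\dd\Omega_2$ is
\begin{equation}\label{trace}
\Phi(z_j)+\frac{\ip e\tau}c\,s+\frac1{2c}\Big(\frac{\ip e{n_2}^2}{\zeta}-\frac{\ip e{n_2}}{\varrho_j}\Big)s^2+O(s^3).
\end{equation}
Put a beam on each of the five oriented rays of Step 1, and on short initial pieces of the rays reflected at $z_1$ and $z_2$. Each is restricted to its own medium. On the chord $z_1z_3$ take $\Phi=0$ and $\zeta=-i$ at $z_3$. We require the incident, reflected and transmitted phases to have the same trace at each vertex. The linear terms in \eqref{trace} agree by Snell's law. The constant and quadratic terms determine all the other $\Phi_0$ and $\zeta_0$, with $\im\zeta_0<0$.

Take $\mathsf a_0\neq0$ on arm 1. At each vertex, let the reflected and transmitted amplitudes have traces $\mathsf r(s)$ and $1+\mathsf r(s)$ times the incident one, where
\[
c_{\rm inc}^2\big(\dd_{n_2}\Phi_{\rm inc}+\mathsf r\,\dd_{n_2}\Phi_{\rm ref}\big)=c_{\rm tr}^2(1+\mathsf r)\,\dd_{n_2}\Phi_{\rm tr}.
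\]
This gives
\[
\mathsf r(0)=\pm\frac{c_1\cos\iota_j-c_2\cos\iota_j'}{c_1\cos\iota_j+c_2\cos\iota_j'} .
\]
By \eqref{brewster}, $\mathsf r(0)=0$ at $z_1$ and $z_2$, so the two short beams can be cut off. The sum of the beams is continuous across $\dd\Omega_2$. Near each vertex its flux jumps by $h(s)e^{i\lambda\Phi(s)}$, with $h$ smooth and independent of $\lambda$. We remove this jump by subtracting $c_1^{-2}h(s)e^{i\lambda\Phi(s)}r_+\chi(\lambda r)$, where $\chi$ is a cutoff equal to one near zero. The additional error in \eqref{beam} is $O(\lambda^{1/4})$. Let $u_\lambda$ be the real part of the resulting function. It satisfies both transmission conditions exactly.

Replacing the beam on arm 1 by its complex conjugate does not change $u_\lambda$. It reverses the direction and replaces $\zeta$ by $-\bar\zeta$. All three arms are now oriented outward; let $\zeta_j$ be the value of $\zeta$ on arm $j$ at $z_j$. By \eqref{trace}, the beam on $z_3z_2$ has $\zeta=O(\varrho)$ at $z_3$. So the chord beams have $\zeta=-6-i$ at $z_1$, $\zeta=2+O(\varrho)$ at $z_2$, and $\zeta=-i$ on arrival at $z_3$. These values stay away from zero, and \eqref{trace} gives
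\[
\zeta_j=\frac{\varrho_j\cos\iota_j}{1-k_j}+O(\varrho^2),\qquad k_j=\frac{c_1\cos\iota_j'}{c_2\cos\iota_j}\in(0,1).
\]
We fix $\varrho$ small, so that in particular $\re\zeta_j>\varrho_j\cos\iota_j$.

\step{Step 3: The exterior boundary}
For a smooth $2\pi$-periodic function $g$ and a large number $R$, define $\dd\Omega$ by
\[
y(\theta)=z(\theta)+(R+g(\theta))e_\theta+g'(\theta)t_\theta .
\]
Since $y'=z'+(R+g+g'')t_\theta$, this is a smooth curve of positive curvature around $\overline\Omega_2$, with normal $e_\theta$. Arm $j$ meets it orthogonally if
\begin{equation}\label{g1}
g'(\theta_j)=\varrho_j\sin\iota_j .
\end{equation}
The arm then has length $L_j=R+g(\theta_j)+\varrho_j(1-\cos\iota_j)$, and the radius of curvature of $\dd\Omega$ at its end is $L_j+\varrho_j\cos\iota_j+g''(\theta_j)$. The trace of $\re\Phi$ on $\dd\Omega$ is constant to second order when this curvature equals $\re(L_j+\zeta_j)^{-1}$, that is, when
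\begin{equation}\label{g2}
g''(\theta_j)=\re\zeta_j-\varrho_j\cos\iota_j+\frac{(\im\zeta_j)^2}{L_j+\re\zeta_j}.
\end{equation}

The values in \eqref{g1} are $\varrho/2<\varrho<2\varrho/\sqrt3$, and those in \eqref{g2} are positive even without the last term. Hence there is a function $g_\infty$ satisfying \eqref{g1}, and \eqref{g2} without its last term, such that
\[
0<g_\infty'<1\quad\text{and}\quad g_\infty''>0\qquad\text{on } I_0=[-272^\circ,76^\circ].
\]
Periodicity is no obstacle, as $I_0$ is shorter than a period. The real number $T_j=\Phi(y(\theta_j))$ is $L_j$ plus a constant fixed in Step 2. For large $R$, adjust first the values $g(\theta_j)$ and then the values $g''(\theta_j)$. We obtain $g=g_\infty+O(1/R)$ in $C^2$ such that \eqref{g1} and \eqref{g2} hold and $T_1,T_2,T_3$ are linearly independent over $\mathbb Q$.

Finally let $[a_*,b_*]=[-181^\circ,-15^\circ]$, and let $x_0$ be the intersection of the tangents at $y(a_*)$ and $y(b_*)$. The three arms end outside $\overline{\Gamma(x_0)}$.

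\step{Step 4: Failure of observability}
By \eqref{g2} we may arrange that, on $\dd\Omega$, the beam of arm $j$ has $\re\Phi\equiv T_j$ and an amplitude of constant argument $\gamma_j$. Kronecker's theorem gives a sequence $\lambda\to\infty$ along which
\[
\lambda T_j+\gamma_j\equiv\tfrac\pi2+\varepsilon_j\pmod\pi,\qquad \varepsilon_j\to0,\qquad j=1,2,3 .
\]
Multiply the beam of arm $j$ by $e^{-i\varepsilon_j\chi(X)}$, where $\chi=0$ near $z_j$ and $\chi=1$ near $y(\theta_j)$. Its real part now vanishes on $\dd\Omega$, and the error in \eqref{beam} increases by $o(\lambda^{3/4})$. Thus $u_\lambda\in D(A)$ vanishes near $\overline\Gamma$, and
\[
\|(A-\lambda^2)u_\lambda\|_{L^2}=o(\lambda^{3/4}),\qquad\lambda\|u_\lambda\|_{L^2}\asymp\lambda^{3/4}.
\]
The solution $u$ of \eqref{wave} with data $(u_\lambda,0)$ has energy of order $\lambda^{3/2}$. Hidden regularity, applied to $u-u_\lambda\cos\lambda t$, gives $\int_0^T\!\int_\Gamma|\dd_nu|^2=o(\lambda^{3/2})$ for every $T$. So \eqref{wave} is not observable.

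\step{Step 5: The geometry is uniformly escaping}
The angle $\epsilon(\theta)=\phi(\theta)-\theta$ satisfies $\ip{y(\theta)-z(\theta+\epsilon)}{t_{\theta+\epsilon}}=0$, that is,
\[
(R+g)\sin\epsilon=g'\cos\epsilon+\ip{z(\theta)-z(\theta+\epsilon)}{t_{\theta+\epsilon}} .
\]
The last term is $\epsilon$ times a smooth function of $(\theta,\epsilon)$. Hence $R\epsilon=g'+O(1/R)$ and, after differentiation, $R\epsilon'=g''+O(1/R)$. For large $R$, the function $m=\sin\epsilon$ is therefore positive and increasing on $I_0$. By Lemma \ref{constr}, $V\subset z([-271^\circ,75^\circ])\subset p(I_0)$ at every stage. So the uniformly escaping condition holds at every stage.

It remains to see that the construction stops. By Lemma \ref{constr}, $a$ never moves, since $m(a_*)>0$. Nor does $b$, since
\[
\ip{p(a_*)-y(b_*)}{t_{b_*}}=6\cos75^\circ-g'(b_*)+O(\varrho)>0 .
\]
Only (C3) acts, and the target of each end of $V$ depends only on the other end. If the construction went on forever, both ends would move infinitely often, so neither would reach $p(a_*)$ or $p(b_*)$. Each move would then put $z^+$ on $[y(b_*),z^-]$, or $z^-$ on $[y(a_*),z^+]$. The two ends would converge to distinct points, both on the line through $y(a_*)$ and $y(b_*)$. But this line is at distance $R\cos83^\circ+O(1)$ from the origin, so it misses $\overline\Omega_2$ for large $R$. This proves Theorem \ref{counter}. \qed

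\section{Conclusion}

The proof of Theorem \ref{crit} uses two properties of the interface: the jump $B$ of the normal stress is nonnegative, and a wave at normal incidence is not totally reflected. It uses the dimension two in the convexity of $C$ and in the choice of an end of $\supp\alpha$. Like the argument of \cite{G}, it gives no estimate of the observability time.

We do not claim that the condition of Theorem \ref{crit} is necessary. The example of Section \ref{SecCounter} is tuned to one ratio $c_2/c_1$. We do not know whether a uniformly escaping geometry that satisfies neither (S1) nor (S2) is observable for most ratios.

\begin{thebibliography}{99}

\bibitem{BLR} C. Bardos, G. Lebeau and J. Rauch. Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary. \emph{SIAM J. Control Optim.} 30 (1992), 1024--1065.

\bibitem{BMO} L. Baudouin, A. Mercado and A. Osses. A global Carleman estimate in a transmission wave equation and application to a one-measurement inverse problem. \emph{Inverse Problems} 23 (2007), 257--278.

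\bibitem{BCDG} R. Buffe, M. M. Cavalcanti, V. N. Domingos Cavalcanti and L. Gagnon. Control and exponential stability for a transmission problem of a viscoelastic wave equation. arXiv:2002.04475.

\bibitem{CL} P. Cornilleau and J.-P. Loh\'eac. Boundary stabilization and control of wave equations by means of a general multiplier method. arXiv:0903.3843.

\bibitem{EIMO} S. Ervedoza, A. Imba, A. Mercado and A. Osses. Observability of wave and plate equations with rough coefficients and interfaces: a multiplier approach. arXiv:2608.00912.

\bibitem{G} L. Gagnon. Sufficient conditions for the controllability of wave equations with a transmission condition at the interface. arXiv:1711.00448. Journal version: \emph{ESAIM Control Optim. Calc. Var.} 29 (2023), article 51.

\bibitem{Galkowski} J. Galkowski. The quantum Sabine law for resonances in transmission problems. arXiv:1511.05091.

\bibitem{KL} H. Kogelnik and T. Li. Laser beams and resonators. \emph{Appl. Opt.} 5 (1966), 1550--1567.

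\bibitem{Lions} J.-L. Lions. \emph{Contr\^olabilit\'e exacte, perturbations et stabilisation de syst\`emes distribu\'es}, Tome 1. Masson, 1988.

\bibitem{MZ} F. Maci\`a and E. Zuazua. On the lack of observability for wave equations: a Gaussian beam approach. \emph{Asymptot. Anal.} 32 (2002), 1--26.

\bibitem{McLean} W. McLean. \emph{Strongly Elliptic Systems and Boundary Integral Equations}. Cambridge University Press, 2000.

\bibitem{Miller} L. Miller. Refraction of high-frequency waves density by sharp interfaces and semiclassical measures at the boundary. \emph{J. Math. Pures Appl.} 79 (2000), 227--269.

\bibitem{Ralston} J. Ralston. Gaussian beams and the propagation of singularities. In \emph{Studies in Partial Differential Equations}, MAA Stud. Math. 23 (1982), 206--248.

\bibitem{RTTT} K. Ramdani, T. Takahashi, G. Tenenbaum and M. Tucsnak. A spectral approach for the exact observability of infinite-dimensional systems with skew-adjoint generator. \emph{J. Funct. Anal.} 226 (2005), 193--229.

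\bibitem{Simon} L. Simon. \emph{Lectures on Geometric Measure Theory}. Australian National University, 1983.

\bibitem{Zuazua} E. Zuazua. Exact controllability for semilinear wave equations in one space dimension. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 10 (1993), 109--129.

\end{thebibliography}

\end{document}
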